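# Exact depth of nested expectations in nonsmooth stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ermoliev and Norkin minimize expectations of functions that are composed from $C^1$ functions by max, min and smooth transformations. We ask how deeply expectations must be nested if they may also occur inside the formula. For functions of $n$ variables on a cube, and integrands with integrable Lipschitz norm, the answer is exactly $n$. A function built with any number of nested expectations can be rewritten with $n$, using only affine functions, max, min and discrete distributions. Some convex function cannot be written with $n-1$, nor approximated in the Lipschitz norm by functions so written. We also characterize the resulting class. It contains all Lipschitz convex functions, but for $n\ge2$ it omits some everywhere differentiable generalized differentiable functions.

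**Key words:** generalized differentiable function, piecewise smooth function, nested expectation, compound stochastic optimization, max-min representation.

## 1 Introduction

The stochastic generalized gradient method of Ermoliev and Norkin [6] addresses the problem

$$\text{minimize }[F(x)=\mathbf Ef(x,\theta)],\qquad x\in X\subset\mathbb R^n. \tag{1}$$

The sample functions singled out in [6] are formed from continuously differentiable functions by max, min and smooth transformations. They are handled as members of Norkin's class of generalized differentiable functions [13], [11], a close relative of Mifflin's semismooth functions [10]; see also Traoré [19]. That class is preserved by these operations and by expectation, in any order. In (1), however, the expectation is taken once and last. Can every function generated by these operations be brought to this form? If not, is there a bound on the number of nested expectations required?

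Let $\mathcal E_k$ be the class obtained with $k$ nested expectations, the last operation being an expectation. Let $\mathcal P_k$ be the class formed from $\mathcal E_k$ by max, min and smooth transformations. On an $n$-dimensional cube, for integrands with integrable Lipschitz norm, we prove

$$\mathcal E_0\subsetneq\mathcal P_0\subsetneq\mathcal E_1\subsetneq\dots\subsetneq\mathcal P_{n-1}\subsetneq\mathcal E_n=\mathcal P_n=\mathcal E_{n+1}=\cdots. \tag{2}$$

Compound problems go back to Ermoliev [5]. Their sampling cost was studied by Rainforth et al. [15], who also reduce some special nestings to one expectation, and by Şen, Hu and Kuhn [17].

The closest results on exact representation concern neural networks. E and Wojtowytsch [3] iterate integrals of positive parts, starting from affine functions. They showed in [4] that one integration produces only flat kinks, so that two give more than one; see also Rezaei and Wojtowytsch [16]. Nakhleh and Nowak [12] proved that for one variable further layers add nothing. For finite networks two hidden layers always suffice (Brunck et al. [1]). These results give neither half of (2): curved kinks are already present in $\mathcal P_0$, and the network spaces carry a norm stronger than the Lipschitz norm.

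Section 2 defines the hierarchy, and Section 3 introduces the class that turns out to be its top level. Sections 4 and 5 prove the equalities in (2), first for deterministic limits and then for expectations. Section 6 proves the strict inclusions, and Section 7 contains final comments.

## 2 Compound risk functions

In the two-epoch insurance model of [6], with capital $x_1$, premium $x_2$, retention level $x_3$ and claim $L$, the risk function is

$$\mathbf E\min\{0,\ x_1+x_2-\min(L,x_3)\}.$$

Suppose that reinsurance is paid for out of the reserve, at its expected cost with loading $\lambda$. Writing $a_+=\max(a,0)$, we obtain

$$\mathbf E\min\{0,\ x_1+x_2-(1+\lambda)\mathbf E(L-x_3)_+-\min(L,x_3)\}.$$

An expectation now stands under a minimum. Further layers arise when the reinsurer's price itself depends on reinsurance, or when decisions are taken in several stages.

Let $X=[-1,1]^n$, $n\ge1$. For a function on $X$ or on $\mathbb R^n$, let $\operatorname{Lip}(f)$ be its Lipschitz constant for the Euclidean norm $|\cdot|$, and put

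$$\|f\|=|f(0)|+\operatorname{Lip}(f).$$

A random function $f(x,\theta)$, on any probability space, is *admissible* if it is measurable in $\theta$, Lipschitz in $x$, and $\mathbf E\|f(\cdot,\theta)\|<\infty$.

**Definition 2.1** *The class $\mathcal E_0$ consists of the restrictions to $X$ of functions in $C^1(\mathbb R^n)$. The class $\mathcal P_k$ is the smallest one that contains $\mathcal E_k$ and is closed under max, min and the transformations $h(f_1,\dots,f_m)$, $h\in C^1(\mathbb R^m)$. The class $\mathcal E_{k+1}$ consists of the expectations of admissible random functions with realizations in $\mathcal P_k$.*

The formula for $f(\cdot,\theta)$, including its length, may depend on $\theta$. Clearly $\mathcal E_k\subset\mathcal P_k\subset\mathcal E_{k+1}$.

## 3 Resolvable functions

A *lattice combination* of functions $g_i$ is an expression formed from them by finitely many maxima and minima. Lattice combinations of elements of a vector space again form a vector space. Every lattice combination can be written as $f=\max_S\min_{i\in S}g_i$, with $S$ running over some family of index sets. Taking a set $S$ that attains the maximum at $x$, we see that

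$$\text{for all }x,y\text{ there is }i\text{ with }\ g_i(x)\ge f(x),\quad g_i(y)\le f(y). \tag{3}$$

Let $B\subset\mathbb R^n$ be compact and convex. A function $g$ on $\mathbb R^n$ *has slopes in $B$* if for all $x,y$ there is $p\in B$ with $g(x)-g(y)=\langle p,x-y\rangle$. Equivalently, $g$ is Lipschitz and $\nabla g\in B$ almost everywhere (a.e.).

**Definition 3.1** *A resolution of $f:\mathbb R^n\to\mathbb R$ is a finitely branching rooted tree without leaves. Each node $v$ carries a compact convex set $B_v$ and a function $g_v$ with slopes in $B_v$, so that:*

- *the root carries $f$, and each $g_v$ is a lattice combination of the functions at the children of $v$;*
- *the sets at the children of $v$ lie in $B_v$;*
- *the largest diameter of a set at level $l$ tends to zero as $l\to\infty$.*

*Functions with a resolution are called resolvable and form the class $\mathcal T_n$. We write $N(f)$ for the infimum, over all resolutions, of $\max\{|p|:p\in B_{\rm root}\}$.*

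Thus $\operatorname{Lip}(f)\le N(f)$, with equality for affine functions. Each $g_v$ is resolved by its own subtree. By convention $\mathcal T_0=\mathbb R$.

**Example 3.1** Every Lipschitz convex function is resolvable. It equals $\sup_{p\in D}(\langle p,x\rangle-f^*(p))$, where the domain $D$ of the conjugate $f^*$ is bounded. Take as nodes the closed dyadic subcubes $B$, meeting $D$, of a cube containing $D$. At the node $B$, restrict the supremum to $B\cap D$.

Below, $e_k$ is the $k$-th coordinate vector, and $x^{(k)}$ is $x$ with its $k$-th coordinate deleted.

**Lemma 3.1** *(a) $\mathcal T_n$ is a vector lattice and $N$ is a seminorm on it. A lattice combination $f$ of functions $g_i\in\mathcal T_n$ satisfies $N(f)\le\max_iN(g_i)$. If $f_j\in\mathcal T_n$ and $\sum_j(|f_j(0)|+N(f_j))<\infty$, then $\sum_jf_j\in\mathcal T_n$ and $N(\sum_jf_j)\le\sum_jN(f_j)$.*

*(b) If $h\in\mathcal T_m$ and $g_1,\dots,g_m\in\mathcal T_n$, then $h(g_1,\dots,g_m)\in\mathcal T_n$.*

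*(c) Let $u$ have a resolution with $p_k\ne0$ on its root set $B$. Then $\{u=0\}$ is the graph $x_k=\varphi(x^{(k)})$ of a function $\varphi\in\mathcal T_{n-1}$ with $\operatorname{Lip}(\varphi)\le\max_{p\in B}|p|/|p_k|$.*

**Proof.** (a) For a lattice combination, attach the given trees to a new root whose set is the convex hull of their root sets. Multiplication by a negative number interchanges max and min.

For a series, choose resolutions whose root sets $B^j$ lie in the balls $|p|\le N(f_j)+\delta2^{-j}$. The new nodes of level $l$ are the tuples $(v_1,\dots,v_l)$, where $v_j$ has level $l$ in the $j$-th tree. Such a node carries

$$\sum_{j\le l}g_{v_j}+\sum_{j>l}f_j\qquad\text{and}\qquad\sum_{j\le l}B_{v_j}+\sum_{j>l}B^j.$$

Its children are the tuples of the next level whose first $l$ entries are children of $v_1,\dots,v_l$. Addition distributes over max and min, and the diameters tend to zero by dominated convergence. So this is a resolution, and $\delta>0$ is arbitrary. Finite sums are a special case.

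(b) By (a) we may add $M\sum_iy_i$ to $h(y)$, and so assume that its root set lies in the positive orthant. Then every node function $h_v$ is nondecreasing in each argument, and hence commutes with max and min in each argument. Take as nodes the tuples $(v,w_1,\dots,w_m)$ of nodes of equal level in the given trees. They carry the functions $h_v(g_{w_1},\dots,g_{w_m})$ and the sets $\operatorname{co}\{\sum_ip_iq^i:p\in B_v,\ q^i\in B_{w_i}\}$.

(c) We may assume $p_k>0$ on $B$. Each node function $u_v$ then has the sign of $x_k-\varphi_v(x^{(k)})$ for a unique function $\varphi_v$. This function has slopes in $\operatorname{co}\{-p^{(k)}/p_k:p\in B_v\}$. A maximum of functions $u_v$ corresponds to the minimum of the $\varphi_v$, and conversely. Hence the $\varphi_v$ form a resolution. □

## 4 Deterministic limits of lattice combinations

Let $\mathcal A^n_0$ be the space of affine functions on $\mathbb R^n$. Let $\mathcal A^n_{k+1}$ be the closure, in the norm $\|\cdot\|$, of the lattice combinations of elements of $\mathcal A^n_k$. All these classes are vector spaces.

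**Definition 4.1** *A Lipschitz function $f$ on $\mathbb R^n$, $n\ge1$, is regulated if the following hold for every $k=1,\dots,n$.*

*(R1) For each $\epsilon>0$ there are numbers $a_0,\dots,a_K$ and functions $\varphi_1,\dots,\varphi_K\in\mathcal T_{n-1}$ with*

$$\Big|\frac{\partial f}{\partial x_k}(x)-a_0-\sum_{j=1}^Ka_j\mathbf 1\{x_k>\varphi_j(x^{(k)})\}\Big|\le\epsilon\quad\text{a.e.} \tag{4}$$

*(R2) For each $\varphi\in\mathcal T_{n-1}$, substituting $x_k=\varphi(x^{(k)})$ in $f$ gives a function in $\mathcal T_{n-1}$.*

Regulated functions form a vector space.

**Remark 4.1** For $n=1$ the definition says that $f'$ is a.e. a uniform limit of step functions. The recursion on dimension resembles Zajíček's theorem [20] that the kinks of a convex function lie on countably many graphs of differences of convex functions. Formula (7) below is a variant of McShane's extension formula [9].

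**Theorem 4.1** *For a Lipschitz function $f$ on $\mathbb R^n$, $n\ge1$, the following are equivalent: $f$ is resolvable; $f$ is regulated; $f\in\mathcal A^n_n$. Moreover, there is a constant $C_n$ such that*

$$N(f)\le C_n\operatorname{Lip}(f)\qquad\text{for all }f\in\mathcal T_n. \tag{5}$$

The proof is an induction on $n$ and rests on two lemmas.

**Lemma 4.1** *Every resolvable function is regulated.*

**Proof.** Property (R2) follows from Lemma 3.1(b). For (R1), write $f$ as a lattice combination of the functions $g_i$ at a level where all sets $B_i$ have diameter at most $\delta$. Let $s_i$ be the $k$-th coordinate of some point of $B_i$. Call a pair $i,j$ *far* if $|s_i-s_j|>2\delta$.

The function $g_i-g_j$ has a resolution with root set $B_i-B_j$. For a far pair, Lemma 3.1(c) shows that $\{g_i=g_j\}$ is the graph of some $\varphi_{ij}\in\mathcal T_{n-1}$.

Let $x,y$ lie strictly on the same side of each of these graphs, and let $f(x)=g_i(x)$, $f(y)=g_j(y)$. We claim that $|s_i-s_j|\le4\delta$. Otherwise the pair $i,j$ is far, and by symmetry we may assume $g_i>g_j$ at both points. By (3) there is $l$ with

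$$g_l(x)\ge g_i(x)>g_j(x),\qquad g_l(y)\le g_j(y)<g_i(y).$$

So neither $l,i$ nor $l,j$ is a far pair. This gives $|s_i-s_j|\le4\delta$, a contradiction.

Since $\nabla f=\nabla g_i$ a.e. on $\{f=g_i\}$, the derivative $\partial f/\partial x_k$ is a.e. within $5\delta$ of a function of the indicators $\mathbf 1\{x_k>\varphi_{ij}\}$. Such a function is a polynomial in them. Finally,

$$\mathbf 1\{x_k>\varphi\}\,\mathbf 1\{x_k>\varphi'\}=\mathbf 1\{x_k>\max(\varphi,\varphi')\},$$

so the polynomial has the form required in (4). □

Let $\mathcal V\subset\mathcal T_n$ be the vector lattice generated by the affine functions and the functions $g(x^{(k)})$, where $g\in\mathcal T_{n-1}$ and $1\le k\le n$.

**Lemma 4.2** *Assume (5) in dimension $n-1$. For every regulated $f$ on $\mathbb R^n$ there is $\tilde f\in\mathcal V$ with*

$$\operatorname{Lip}(f-\tilde f)\le\tfrac12\operatorname{Lip}(f),\qquad N(\tilde f)\le C\operatorname{Lip}(f),$$

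*where $C$ depends only on $n$.*

**Proof.** We may assume $\operatorname{Lip}(f)=1$. Put $\rho=2\sqrt n$ and $c=1/(4\rho)$, and let $0<\epsilon\le1$. All constants $C$ depend only on $n$. A function is called *controlled* if it belongs to $\mathcal V$ and has $N\le C$. By Lemma 3.1(a), a lattice combination of any number of controlled functions is controlled.

$1^0$. *Cells.* Apply (R1) for every $k$, with tolerance $\epsilon/\rho$. Each resulting function $x_k-\varphi(x^{(k)})$ is a lattice combination of functions $x_k-\varphi_v(x^{(k)})$, taken from a level of a resolution of $\varphi$ where the diameters are at most $c/2$. Divide each of the latter by the length of one vector in its slope set; this length is at least 1.

We obtain finitely many controlled functions $\psi_\alpha$ and unit vectors $\nu_\alpha$, such that $\psi_\alpha$ has a resolution with root set in the ball $|p-\nu_\alpha|\le c/2$. We include $x_1$ among the $\psi_\alpha$, so that the family is nonempty.

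The set $W=\bigcup_\alpha\{\psi_\alpha=0\}$ is closed and nowhere dense. Its complement is the union of *cells*, that is, of nonempty open sets

$$A=\{x:\ \sigma_\alpha(A)\psi_\alpha(x)>0\text{ for all }\alpha\},\qquad\sigma_\alpha(A)=\pm1.$$

All indicators in (4) are constant on a cell. Hence there is $p_A$ with $|p_A|\le1$ and $|\nabla f-p_A|\le\epsilon$ a.e. on $A$.

Let $e=\pm e_k$ and $|\langle\nu_\alpha,e\rangle|\ge c$. By Lemma 3.1(c), the equation $\psi_\alpha(x+te)=0$ has the unique root

$$t_{\alpha e}(x)=\pm(\varphi(x^{(k)})-x_k),\qquad\varphi\in\mathcal T_{n-1},\quad\operatorname{Lip}(\varphi)\le4/c.$$

By (R2), and by (5) in dimension $n-1$,

$$t_{\alpha e}(x)\quad\text{and}\quad f(x+t_{\alpha e}(x)e)\quad\text{are controlled.} \tag{6}$$

$2^0$. *Leaving a cell.* Fix $A$. In this step and the next, change the signs of the $\psi_\alpha,\nu_\alpha$ so that all $\sigma_\alpha(A)=1$. Put

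$$d=\min_\alpha\psi_\alpha,\qquad I_e=\{\alpha:\langle\nu_\alpha,e\rangle\le-c\},\qquad t_e=\min_{\alpha\in I_e}t_{\alpha e},$$

where $e$ runs over those vectors $\pm e_k$ for which $I_e\ne\emptyset$. For $x\in A$ we have $t_e(x)>0$, and the following two facts.

(i) Some $e$ satisfies $t_e(x)\le\rho d(x)$. Indeed, take $\alpha$ with $\psi_\alpha(x)=d(x)$, and $e$ with $\langle\nu_\alpha,e\rangle\le-1/\sqrt n$. Then $\psi_\alpha$ decreases along $e$ at a rate of at least $1/\rho$.

(ii) If $0\le t<t_e(x)$ and $t\le2\rho d(x)$, then $x+te\in A$. Indeed, the $\psi_\alpha$ with $\alpha\in I_e$ are still positive, and the others have decreased by at most $3ct/2\le3d(x)/4$.

$3^0$. *Interpolation in a cell.* Let $r=f-\langle p_A,\cdot\rangle$. This function is 2-Lipschitz everywhere and locally $\epsilon$-Lipschitz on $A$. Define on $\mathbb R^n$

$$h_e(x)=r(x+t_e(x)e)+4\epsilon t_e(x)+2\big(t_e(x)-2\rho d(x)\big)_+,\qquad f_A=\langle p_A,\cdot\rangle+\min_eh_e. \tag{7}$$

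Since $r(x+te)+2t$ is nondecreasing in $t$,

$$r(x+t_ee)+2t_e=\min_{\alpha\in I_e}\big[r(x+t_{\alpha e}e)+2t_{\alpha e}\big].$$

By (6), $f_A$ is therefore controlled.

At a point of $A$, fact (ii) gives

$$0\le h_e-r\le5\epsilon t_e\ \text{ if }t_e\le2\rho d,\qquad h_e-r\ge6\epsilon\rho d\ \text{ if }t_e\ge2\rho d.$$

With (i) this yields

$$0\le f_A-f\le5\epsilon\rho d\quad\text{on }A. \tag{8}$$

It also shows that, within $A$, the function $h_e$ can attain the minimum in (7) only on the open set $A_e=\{x\in A:t_e<2\rho d\}$.

For $0<s<1$, the $C$-Lipschitz map $x\mapsto x+st_e(x)e$ sends $A_e$ into $A$, by (ii). Its composition with $r$ is thus $C\epsilon$-Lipschitz on every ball in $A_e$. Letting $s\to1$, we find that $h_e$ is locally $C\epsilon$-Lipschitz on $A_e$. Hence $f_A-f$ is locally $C\epsilon$-Lipschitz on $A$.

$4^0$. *Gluing.* Let $\tilde f=f_A$ on each cell $A$, and $\tilde f=f$ on $W$. By (8), $\tilde f-f$ is continuous. Splitting a segment at its first and last points in $W$ gives $\operatorname{Lip}(\tilde f-f)\le C\epsilon$. Choose $\epsilon$ so that this is at most $1/2$.

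For each $\alpha$ take $e$ with $\langle\nu_\alpha,e\rangle\le-1/\sqrt n$, so that $t_{\alpha e}$ has the sign of $\psi_\alpha$. Consider the controlled functions

$$w_\alpha^\sigma(x)=f(x+t_{\alpha e}(x)e)+2\sigma t_{\alpha e}(x),\qquad\sigma=\pm1.$$

The function $\tilde f$ is 2-Lipschitz and equals $f$ on $W$. So $w^\sigma_\alpha\ge\tilde f$ where $\sigma\psi_\alpha\ge0$, and $w^\sigma_\alpha\le\tilde f$ where $\sigma\psi_\alpha\le0$. Consequently

$$\tilde f=\max_A\min\Big\{f_A,\ \min_\alpha w_\alpha^{\sigma_\alpha(A)}\Big\}.$$

Indeed, the term indexed by $A$ equals $\tilde f$ on $A$ and is at most $\tilde f$ on every other cell. The identity extends to $W$ by continuity. Thus $\tilde f$ is controlled. □

**Proof of Theorem 4.1.** The equality $\mathcal T_n=\mathcal A_n^n$ and estimate (5) are trivial for $n=0$. Assume them for $n-1$. Then the generators of $\mathcal V$ belong to $\mathcal A^n_{n-1}$, so $\mathcal V\subset\mathcal A^n_n$.

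Let $f$ be regulated. Apply Lemma 4.2 to $f$ and then to the successive remainders, which are regulated by Lemma 4.1. After adjusting additive constants we obtain a norm convergent series $f=\sum_{j\ge0}f_j$, with

$$f_j\in\mathcal V,\qquad N(f_j)\le C2^{-j}\operatorname{Lip}(f),\qquad f_j(0)=0\ \text{ for }j\ge1.$$

Hence $f\in\mathcal A^n_n$. By Lemma 3.1(a), $f$ also belongs to $\mathcal T_n$ and satisfies (5).

With Lemma 4.1, this shows that the regulated functions are exactly those of $\mathcal T_n$, and that $\mathcal T_n\subset\mathcal A_n^n$. By (5) and Lemma 3.1(a), $\mathcal T_n$ is norm closed. It is a lattice containing the affine functions, so it contains every $\mathcal A^n_k$. □

## 5 Sufficiency of $n$ expectations

**Remark 5.1** Closedness in norm does not by itself give closedness under expectations, because sample averages need not converge in this norm. For example, let $\theta$ be uniform on $[0,1]$ and $f(x,\theta)=|x-\theta|$. The realizations are pairwise at distance at least 2, so $\mathbf Ef$ is not a Bochner integral in the Lipschitz norm and the law of large numbers in Banach spaces does not apply. We work instead with quantiles of the random graphs in (4).

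**Theorem 5.1** *(a) The expectation of an admissible random function with realizations in $\mathcal T_n$ belongs to $\mathcal T_n$.*

*(b) For $k\ge n$, both $\mathcal E_k$ and $\mathcal P_k$ coincide with the class of restrictions to $X$ of functions in $\mathcal T_n$. Each member of this class is obtained from affine functions in $n$ rounds, a round consisting of lattice combinations followed by an admissible expectation with a discrete distribution.*

**Lemma 5.1** *Suppose that statement (a) holds in dimension $m$. Let the random function $\varphi(y,\theta)$ have realizations in $\mathcal T_m$, with $\|\varphi(\cdot,\theta)\|\le M$. For every integer $r\ge1$ there are $\bar\varphi_1,\dots,\bar\varphi_r\in\mathcal T_m$ such that*

$$\Big|\mathbf P\{\varphi(y,\theta)<t\}-\frac1r\sum_{l=1}^r\mathbf 1\{t>\bar\varphi_l(y)\}\Big|\le\frac1r\qquad\text{for all }y,t. \tag{9}$$

**Proof.** Let $q(s,y)$, $0<s<1$, be the lower $s$-quantile of $\varphi(y,\theta)$. Then $\|q(s,\cdot)\|\le2M$. So the operator

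$$Qw=\int_0^1w(s)\,q(s,\cdot)\,ds$$

is bounded from $L^1(0,1)$ to the Lipschitz functions. For $w(s)=js^{j-1}$ and independent copies $\theta_1,\dots,\theta_j$ of $\theta$, the classical formula for the expected maximum gives

$$Qw=\mathbf E\max_{i\le j}\varphi(\cdot,\theta_i)\in\mathcal T_m.$$

Polynomials are dense in $L^1(0,1)$ and $\mathcal T_m$ is closed. Hence $Qw\in\mathcal T_m$ for all $w$. In particular, $\mathcal T_m$ contains

$$\bar\varphi_l=r\int_{(l-1)/r}^{l/r}q(s,\cdot)\,ds.$$

The set $\{s:q(s,y)<t\}$ is an initial interval of length $\mathbf P\{\varphi(y,\theta)<t\}$. We have $\bar\varphi_l(y)<t$ if $((l-1)/r,\,l/r)$ lies inside this interval, and $\bar\varphi_l(y)\ge t$ if it lies outside. At most one $l$ is left over, which proves (9). □

**Proof of Theorem 5.1.** We prove (a) by induction on $n$, the case $n=0$ being trivial. By Theorem 4.1 it suffices to show that $F=\mathbf Ef(\cdot,\theta)$ is regulated. Property (R2) follows from Lemma 3.1(b) and the induction hypothesis. To prove (R1), fix $k$ and $\epsilon$.

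$1^0$. *The data in (4) can be chosen measurably in $\theta$.* Give $C(\mathbb R^m)$ the Polish topology of locally uniform convergence. Lattice combinations of an analytic set form an analytic set, namely a countable union of continuous images of its finite powers. The norm closure of a set $S$ is $\bigcap_j(S+D_j)$, where $D_j=\{g:\|g\|\le1/j\}$ is compact. So the norm closure of an analytic set is analytic. It follows that $\mathcal T_{n-1}=\mathcal A^{n-1}_{n-1}$ is analytic.

Inequality (4) says that

$$f-a_0x_k-\sum_ja_j(x_k-\varphi_j)_+\quad\text{is $\epsilon$-Lipschitz in }x_k. \tag{10}$$

For each $K$ this is a closed condition on $(f,a,\varphi)$. By the Jankov–von Neumann theorem [8, Theorem 18.1], an analytic subset of a product of two Polish spaces has a universally measurable selection over its projection. After completing the probability space, we therefore obtain measurable $K(\theta)$, $a_j(\theta)$ and $\varphi_j(\cdot,\theta)\in\mathcal T_{n-1}$ that satisfy (10) for $f(\cdot,\theta)$.

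$2^0$. *Averaging.* Let $\Theta'$ be the event on which $K$, all $|a_j|$ and all $\|\varphi_j\|$ are at most $M$. For a large integer $M$, the integral of $\|f(\cdot,\theta)\|$ over the complement of $\Theta'$ is at most $\epsilon$. Pad the sums with zero terms, integrate (10) over $\Theta'$ and differentiate. This gives

$$\Big|\frac{\partial F}{\partial x_k}-\mathbf E[\mathbf 1_{\Theta'}a_0]-\sum_{j=1}^M\mathbf E\big[\mathbf 1_{\Theta'}a_j\mathbf 1\{x_k>\varphi_j(x^{(k)},\theta)\}\big]\Big|\le2\epsilon\quad\text{a.e.}$$

Split each $a_j$ into its positive and negative parts. The sum becomes a finite linear combination of functions $\mathbf P'\{\varphi_j(x^{(k)},\theta)<x_k\}$, with probability measures $\mathbf P'$ on $\Theta'$. Lemma 5.1 with large $r$ now gives (4) for $F$, with tolerance $3\epsilon$. This proves (a).

$3^0$. *Restriction to the cube.* Let $\mathcal T$ be the class of restrictions in (b), and let $\Pi_X$ be the orthogonal projection onto $X$. The components of $\Pi_X$ are resolvable. So $f\in\mathcal T$ if and only if $f\circ\Pi_X\in\mathcal T_n$, and the two functions have equal norms. Hence $\mathcal T$ is closed under max, min and admissible expectations.

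Let $h\in C^1(\mathbb R^m)$ and let $Y$ be a cube centered at the origin. The piecewise affine interpolants of $h$ on the standard uniform triangulations of $Y$ converge to $h$ in the Lipschitz norm. A continuous piecewise affine function on a cube is a lattice combination of affine functions (Ovchinnikov [14]). Therefore $h\circ\Pi_Y\in\mathcal T_m$. By Lemma 3.1(b), $\mathcal T$ contains $\mathcal E_0$ and is closed under $C^1$ transformations. Thus it contains all $\mathcal E_k$ and $\mathcal P_k$.

$4^0$. *Representation.* Every $f\in\mathcal A^n_{k+1}$ is a series $\sum_{j\ge1}f_j$ of lattice combinations of elements of $\mathcal A^n_k$, with $\sum_j\|f_j\|<\infty$. It is therefore the expectation of the admissible random function that equals $2^jf_j$ with probability $2^{-j}$. Since $\mathcal T_n=\mathcal A^n_n$, we obtain the asserted representation and the inclusion $\mathcal T\subset\mathcal E_n$. □

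**Remark 5.2** The functions of $\mathcal E_n$ are generalized differentiable in the interior of $X$, by the calculus recalled in [6]. For $n\ge2$ the converse fails even for everywhere differentiable functions. Let $\chi$ be smooth, equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Put

$$f(x)=x_1^4\,\chi(x_2/x_1^2)\sin(x_2/x_1^4),\qquad f(x)=0\ \text{ for }x_1=0.$$

As a function of two variables, $f$ is locally Lipschitz, is $C^1$ off the origin, and is differentiable at the origin. Also $f(y)-\langle\nabla f(y),y\rangle=O(|y|^2)$ as $y\to0$. So it is generalized differentiable. But the number of oscillations of $\partial f/\partial x_2$ between $1$ and $-1$ on the line $x_1=s$ is unbounded as $s\to0$. This is incompatible with (10) for $\epsilon=1/2$.

## 6 Necessity of $n$ expectations

Consider the words $w$ of length $1,\dots,n$ whose letters are positive integers. Let $wj$ be $w$ followed by the letter $j$. Let $k(w)\in\{1,\dots,n\}$ be congruent modulo $n$ to the last letter of $w$. Put $c_j=2^{-j}/(8n)$, draw independent standard normal numbers $b_w$, and define

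$$\psi_w(x)=x_{k(w)}-b_w+\sum_{j\ge1}c_j\big(\psi_{wj}(x)\big)_+, \tag{11}$$

where the sum is omitted for words of length $n$. Finally, let

$$H_j=(\psi_j)_+,\qquad G=\sum_{j\ge1}2^{-j}H_j.$$

By backward induction on the length of $w$, the means of $|\psi_w(0)|$ are bounded and all these series almost surely converge absolutely in norm. The same induction shows that $\psi_w$ is convex and that $\psi_w-x_{k(w)}$ is $1/(4n)$-Lipschitz. With the $b_w$ fixed, $H_j\in\mathcal P_{n-1}$ and $G\in\mathcal E_n$ on $X$. Both are convex, with Lipschitz constants at most $5/4$.

**Remark 6.1** The kink surfaces of (11) are creased by deeper kinks, the creases are creased again, and so on. For generic finite networks, the geometry of the kinks is known to reveal depth (see Grillo and Montúfar [7]). Lemma 6.1 is a quantitative relative of an observation of Shekhtman and Sorokina [18]: two smooth functions of two variables that agree on a curve with a corner have equal gradients at the corner. The main difficulty here is that exceptional sets move with $\theta$, so an argument at a generic point does not survive expectation. Lemma 6.2 deals with this.

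**Theorem 6.1** *For almost every choice of the $b_w$, we have $G\notin\mathcal P_{n-1}$, and there is $j$ such that, on $X$,*

$$\operatorname{Lip}(H_j-F)\ge3/8\qquad\text{for all }F\in\mathcal E_{n-1}. \tag{12}$$

*Consequently, all the inclusions in (2) up to $\mathcal E_n$ are strict.*

Almost surely the following two properties hold, and we assume them from now on.

(G1) *At most $n$ of the functions $\psi_w$ vanish at any one point.* Fix a set $S$ of $n+1$ words, and condition on the $b_w$ with $w\notin S$. Suppose all $\psi_w$, $w\in S$, vanish at $x$. Replacing their positive parts by zero throughout (11) expresses $(b_w)_{w\in S}$ as a fixed Lipschitz function of $x$. A Lipschitz image of $\mathbb R^n$ in $\mathbb R^{n+1}$ has measure zero.

(G2) *For every $x$, every $k$, and every word $w$ of length less than $n$ (possibly empty), $\inf\{|\psi_{wj}(x)|:k(wj)=k\}=0$.* For fixed $x$, these values $\psi_{wj}(x)$ are independent and have the same everywhere positive density. This settles all rational $x$, and the uniform Lipschitz bound settles the rest.

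A *frame* is a set $I$ of words with distinct values $k(w)$ that contains all nonempty initial segments of its members. Put

$$\Sigma_I=\{x:\psi_w(x)=0\text{ for all }w\in I\}.$$

Let $\Psi_I:\mathbb R^n\to\mathbb R^n$ replace the coordinate $x_{k(w)}$ by $\psi_w(x)$ for each $w\in I$. This map differs from the identity by a $1/(4\sqrt n)$-Lipschitz map, so it is a bijection with 2-Lipschitz inverse. If $I$ has $n$ elements, $\Sigma_I$ is therefore a single point, the *vertex* of $I$.

Suppose $I$ has fewer than $n$ elements, $w$ is empty or belongs to $I$, and the coordinate $k'$ is not used by $I$. For $k(wj)=k'$, the distance from $x\in\Sigma_I$ to $\Sigma_{I\cup\{wj\}}$ is at most $2|\psi_{wj}(x)|$. By (G2),

$$\text{the sets }\Sigma_{I\cup\{wj\}}\text{ with }k(wj)=k'\text{ come arbitrarily close to each }x\in\Sigma_I. \tag{13}$$

Let $\partial u$ be Clarke's subdifferential [2], and put $\omega_u(x)=\operatorname{diam}\partial u(x)$.

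**Lemma 6.1** *Let $J$ be a frame with $n$ elements and vertex $z$, and let $w,wj\in J$. Put*

$$y^\pm(t)=\Psi_J^{-1}(\pm te_{k(wj)}),\qquad t>0.$$

*Let $u$ be Lipschitz near $z$, and suppose it has zeros arbitrarily close to $z$ on each of these two curves. If $p\in\partial u(z)$ and $\max_i|p_i|$ is attained at $i=k(w)$ or $i=k(wj)$, then*

$$\max_i|p_i|\le6\,\omega_u(z)/c_j.$$

**Proof.** If $v\notin J$, then $\psi_v(z)\ne0$ by (G1), and no extension of $v$ belongs to $J$. A convergent series of functions differentiable at $z$, with summable Lipschitz constants, is differentiable at $z$. By backward induction on length, $(\psi_v)_+$ is differentiable at $z$ for all $v\notin J$. Hence so are the functions

$$\tilde\psi_v=\psi_v-\sum_{i:\,vi\in J}c_i(\psi_{vi})_+,\qquad v\in J.$$

Arrange them into a map $\tilde\Psi$, with $\tilde\psi_v$ in position $k(v)$. Its Jacobian $T$ at $z$ is within $1/(4\sqrt n)$ of the identity. We have $\tilde\Psi(z)=0$ and

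$$\tilde\Psi(y^-(t))=-te_{k(wj)},\qquad\tilde\Psi(y^+(t))=t\big(e_{k(wj)}-c_je_{k(w)}\big).$$

Thus $y^\pm(t)=z+td^\pm+o(t)$, where

$$d^-=-T^{-1}e_{k(wj)},\qquad d^+=T^{-1}\big(e_{k(wj)}-c_je_{k(w)}\big),\qquad|d^\pm|\le2.$$

By continuity $u(z)=0$. Lebourg's mean value theorem [2, Theorem 2.3.7] and the upper semicontinuity of $\partial u$ show that each of $d^\pm$ is orthogonal to some element of $\partial u(z)$. So $|\langle p,d^\pm\rangle|\le2\omega_u(z)$.

For $q=(T^{-1})^\top p$, it follows that $|q_{k(wj)}|$ and $|q_{k(w)}|$ are at most $4\omega_u(z)/c_j$. Since $|q-p|\le|p|/(3\sqrt n)\le\frac13\max_i|p_i|$, the lemma follows. □

We now need a notion of smallness that is compatible with expectations. Consider functionals on the bounded nonnegative functions on a set $D$. The *gauges* on $D$ form the smallest family of such functionals that contains the point evaluations and is closed under two operations: the mean of two functionals, and the upper limit of a sequence.

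Each of the following properties holds for point evaluations and is preserved by both operations, the last one by Fatou's lemma. So every gauge $\Lambda$ has them.

- $\Lambda$ is monotone, subadditive and positively homogeneous, and $\Lambda(1)=1$.
- If $\Lambda_x$, $x\in D$, are gauges on $D'$, then $g\mapsto\Lambda(x\mapsto\Lambda_x(g))$ is a gauge on $D'$.
- If $g(x,\theta)$ is measurable in $\theta$ and $0\le g(x,\theta)\le M(\theta)$ with $\mathbf EM<\infty$, then $\Lambda(g(\cdot,\theta))$ is measurable and

$$\Lambda\big(\mathbf Eg(\cdot,\theta)\big)\le\mathbf E\,\Lambda\big(g(\cdot,\theta)\big). \tag{14}$$

Let $\mathcal H_m$ be the vector space of functions $u=h(f_1,\dots,f_r)$ with $h\in C^1$ and $f_i\in\mathcal E_m$. By the chain rule, in the interior of $X$,

$$\omega_u\le\mathrm{const}\cdot\sum_i\omega_{f_i}. \tag{15}$$

Every $f\in\mathcal P_m$ is a *selection* of finitely many $u_i\in\mathcal H_m$, meaning that $f(x)\in\{u_i(x)\}$ for all $x$. Indeed, this property is preserved by the operations that generate $\mathcal P_m$.

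**Lemma 6.2** *Let $0\le m\le n-1$, let $I$ be a frame with $n-m$ elements, and let $U\subset X$ be an open set of $\mathbb R^n$ that meets $\Sigma_I$. Let $V$ be the set of points of $U$ that are vertices of frames containing $I$. Then there is a gauge $\Lambda$ on $V$ with $\Lambda(\omega_F)=0$ for all $F\in\mathcal E_m$.*

**Proof.** For $m=0$, take the evaluation at the vertex of $I$. Let $m\ge1$, assume the lemma for $m-1$, and put $D=\Sigma_I\cap U$.

$1^0$. *Construction.* Fix $x\in D$ and $k\in\{1,\dots,n\}$. Choose $w\in I$ and a coordinate $k'$ not used by $I$, so that $k\in\{k(w),k'\}$. By (13), for each $l\ge1$ there is $j_l$ with $k(wj_l)=k'$ such that $\Sigma_{I\cup\{wj_l\}}$ meets $\{y\in U:|y-x|<1/l\}$. Let $\Lambda_l$ be the gauge that the induction hypothesis provides for this frame and this open set.

At each vertex $z$ in the domain of $\Lambda_l$, take the curves $y^\pm$ of Lemma 6.1 for the pair $w,wj_l$. For small $t$ they lie in $D$. For a bounded function $g\ge0$ on $D$, put

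$$\bar g_l(z)=\tfrac12\limsup_{i\to\infty}g(y^+(1/i))+\tfrac12\limsup_{i\to\infty}g(y^-(1/i)),\qquad S_kg(x)=\limsup_{l\to\infty}\Lambda_l(\bar g_l).$$

Put also $S_0g(x)=\limsup_l\Lambda_l(g)$, using the gauges chosen for $k=1$. Note that $S_0g$ depends only on the values of $g$ on $V$.

The operators $S_0,\dots,S_n$ are monotone and positively homogeneous. They satisfy $S_kg\le g$ whenever $g$ is upper semicontinuous. Fix $x^0\in D$ and define a gauge on $V$ by

$$\Lambda(g)=\limsup_{r\to\infty}\big[(S_1\cdots S_n)^rS_0\,g\big](x^0).$$

$2^0$. *Nondegenerate zero sets are negligible.* Let $u\in\mathcal H_{m-1}$. By (15), $\Lambda_l(\omega_u)=0$ for all the gauges used above. Hence $S_0\omega_u=0$, and

$$\Lambda(\omega_u)=0. \tag{16}$$

For $\epsilon>0$ and $1\le k\le n$, let $\chi$ be the indicator of

$$Z(u,k,\epsilon)=\{x\in D:\ u(x)=0,\ \ |p_k|=\max_i|p_i|\ge\epsilon\text{ for some }p\in\partial u(x)\}.$$

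This set is closed in $D$, so $S_i\chi\le\chi$ for all $i$.

The function $\bar\chi_l$ in the definition of $S_k\chi$ takes only the values $0,\frac12,1$. If $\bar\chi_l(z)=1$, then $z\in Z(u,k,\epsilon)$, and Lemma 6.1 gives $\omega_u(z)\ge c_{j_l}\epsilon/6$. Therefore

$$\bar\chi_l\le\frac12+\frac{3\,\omega_u}{c_{j_l}\epsilon},\qquad\text{and so}\qquad\Lambda_l(\bar\chi_l)\le\frac12.$$

It follows that $S_k\chi\le\chi/2$, and hence $S_1\cdots S_n\chi\le\chi/2$. Iterating, we get

$$\Lambda(\chi)=0. \tag{17}$$

$3^0$. *Maxima and minima.* Let $f\in\mathcal P_{m-1}$ be a selection of $u_1,\dots,u_r\in\mathcal H_{m-1}$. Since $\nabla f=\nabla u_i$ a.e. on $\{f=u_i\}$,

$$\partial f(x)\subset\operatorname{co}\bigcup\{\partial u_i(x):u_i(x)=f(x)\}.$$

Suppose $x\in D$ lies in none of the sets $Z(u_i-u_j,k,\epsilon)$. Whenever $u_i(x)=u_j(x)$, the set $\partial(u_i-u_j)(x)\subset\partial u_i(x)-\partial u_j(x)$ then consists of vectors of length at most $\sqrt n\,\epsilon$. Hence, everywhere on $D$,

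$$\omega_f\le\sqrt n\,\epsilon+2\sum_i\omega_{u_i}+2\operatorname{Lip}(f)\sum_{i,j,k}\mathbf 1_{Z(u_i-u_j,k,\epsilon)}.$$

By (16) and (17), $\Lambda(\omega_f)\le\sqrt n\,\epsilon$. As $\epsilon$ is arbitrary, $\Lambda(\omega_f)=0$.

$4^0$. *Expectations.* Let $F=\mathbf Ef(\cdot,\theta)$, where $f$ is admissible with realizations in $\mathcal P_{m-1}$. In terms of Clarke's directional derivative,

$$\omega_u(x)=\sup_{|d|=1}\big[u^\circ(x;d)+u^\circ(x;-d)\big].$$

This formula shows that $\omega_{f(\cdot,\theta)}(x)$ is measurable in $\theta$. With Fatou's lemma it also gives $\omega_F\le\mathbf E\,\omega_{f(\cdot,\theta)}$. Now (14) and step $3^0$ yield $\Lambda(\omega_F)=0$. □

**Proof of Theorem 6.1.** On $\Sigma_{\{j\}}$, the set $\partial H_j$ contains both $0$ and $\partial\psi_j$, so $\omega_{H_j}\ge3/4$ there. By (13) with $I=\emptyset$, every nonempty open set $U\subset X$ meets some $\Sigma_{\{j\}}$. For such $U$ and $j$, let $\Lambda$ be the gauge of Lemma 6.2 with $I=\{j\}$ and $m=n-1$. For $F\in\mathcal E_{n-1}$,

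$$3/4\le\Lambda(\omega_{H_j})\le\Lambda(\omega_F)+2\operatorname{Lip}(H_j-F)=2\operatorname{Lip}(H_j-F).$$

This is (12).

Suppose $G\in\mathcal P_{n-1}$. Then finitely many closed sets $\{G=u\}$, $u\in\mathcal H_{n-1}$, cover $X$, and one of them contains a nonempty open set $U$. For the corresponding $j$ and $\Lambda$, estimate (15) gives $\Lambda(\omega_G)=0$. But $G-2^{-j}H_j$ is convex, so $\omega_G\ge2^{-j}\cdot3/4$ on $\Sigma_{\{j\}}$. This is a contradiction.

Finally, let $1\le k\le n$, and regard the examples constructed in dimension $k$ as functions on $X$. Setting $x_{k+1}=\dots=x_n=0$ maps each class of Definition 2.1 into the same class on $[-1,1]^k$. Hence $\mathcal E_{k-1}\subsetneq\mathcal P_{k-1}\subsetneq\mathcal E_k$ on $X$. □

## 7 Concluding Remarks

Theorems 5.1 and 6.1 together prove (2). The smallest class on the cube that contains the smooth functions and is closed under max, min, smooth transformations and admissible expectations is $\mathcal E_n$. It consists of the restrictions of resolvable functions. The depth that a compound model needs is thus bounded by its number of decision variables, whatever its number of stages. Every Lipschitz convex function on the cube extends to a Lipschitz convex function on $\mathbb R^n$, so by Example 3.1 it has depth at most $n$. Theorem 6.1 shows that some such functions need depth $n$.

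For the method of [6], estimate (12) has the following meaning when $n\ge2$. Take any admissible sample function with realizations in $\mathcal P_0$, or even in $\mathcal P_{n-2}$. The mean of its pathwise gradient differs from $\nabla H_j$ by more than $1/3$ on a set of positive measure. We give no lower bound on that measure, and the statement does not concern gradient estimates of other kinds.

The representation in Theorem 5.1 is an existence result, with no bound on the number of terms needed for a given accuracy. Sample functions that are discontinuous in $x$, such as the reserve at the moment of ruin, are not admissible and are not covered.
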